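# Average Consensus Over Directed Graphs With Bounded Link Noise: The Optimal Rate Jumps at a Quadratic Reaction Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact average consensus among $n$ synchronous, randomized agents on a fixed, strongly connected directed graph. Signals are bounded by $1$ and the link noise by $\delta\ge1$. The noise has no statistical model. It may depend on the algorithm, on the initial values, and on everything the agents did at least $\Delta$ rounds earlier. We identify three regimes, described by two graph parameters $2\le\rho\le\kappa\le n$. If $\Delta<\rho$, no algorithm converges to the average. If $\Delta\ge\rho$, an algorithm that knows only $\Delta$ converges almost surely at a geometric rate. For fixed $\theta>0$, large $\delta$ and $\kappa\le\Delta\le\delta^{2-\theta}$, the best convergence exponent lies between $c\delta^{-2\kappa}$ and $C(\ln\delta/\delta)^{2\rho}$. It is therefore $\delta^{-4+o(1)}$ on bidirectional graphs and $\delta^{-2n+o(1)}$ on the directed ring, throughout this range of delays. Once $\Delta\ge C\delta^2\ln(2\delta)$, the best exponent is $\Theta(\delta^{-2})$ on every such graph, the same order as for independent zero-mean noise. The constants depend on the graph and on $\theta$.

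*Keywords:* average consensus, directed graphs, bounded noise, delayed adversary, convergence rate, almost sure convergence.

## I. Introduction

Averaging is a basic step in distributed estimation, control and optimization. PushSum [2] performs it on any strongly connected directed graph, but additive link noise destroys the conservation law on which PushSum rests.

Work on this difficulty falls into two groups. (i) For random noise, decreasing gains give almost sure agreement [3], [4], [5], and channel coding can preserve geometric convergence [6], [7]. A recent survey is [8]. (ii) For noise that is only known to be bounded, the usual guarantee is a bounded residual error [9]. Khatana and Salapaka [1] asked for an algorithm that works on directed graphs, is designed without global information, and reaches the average under bounded and possibly biased noise. Their NR-PushSum algorithm reduces the error by enlarging the transmitted states, but it is not exact (Remark 1).

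Noise that is as strong as the signal and knows its current value can simply cancel it. We therefore give the noise a reaction delay $\Delta$ and impose nothing else besides the bound $\delta$. The case $\Delta=\infty$ covers every bounded disturbance sequence fixed in advance. Two questions arise:

1. How fast can the exact average be reached under such noise?
2. How slowly must the noise react before it is no more harmful than zero-mean noise?

The contributions of this article are the following.

1. Our main result is a speed limit for all algorithms (Theorem 4). For large $\delta$ and $\Delta\le\delta^{2-\theta}$, the convergence exponent is at most $C(\ln\delta/\delta)^{2\rho}$. Here $\rho$ is the number of links needed, in the worst case, to leave a set of agents and return to it.
2. We give one algorithm that needs no identifiers, no shared randomness, and no knowledge of the graph or of $\delta$ (Theorem 2).
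   - a) It converges geometrically whenever $\Delta\ge\rho$. This condition is necessary for $\delta\ge1$ (Theorem 1).
   - b) When $\rho=\kappa\le\Delta$, it meets the speed limit up to a power of $\ln\delta$. Bidirectional graphs, directed rings and square directed tori have $\rho=\kappa$.
   - c) When $\Delta\ge C\delta^2\ln(2\delta)$, it attains the order $\delta^{-2}$, which cannot be improved even for independent zero-mean noise (Theorem 3).

Thus, when $\rho=\kappa$, raising the delay from $\rho$ to $\delta^{2-\theta}$ gains at most logarithmic factors. Raising it further to $C\delta^2\ln(2\delta)$ gains a factor $\delta^{2\rho-2-o(1)}$.

Our links are arbitrarily varying channels [10]. It is classical that a strong jammer can block a one-way link by imitating the sender [11], and that a short shared key is enough for random coding [12]. Theorem 1 adapts the imitation argument. The closest channel models we know are the one-way link whose jammer lags by a fraction of the block length [13], the two-way channel with an undelayed jammer [14], and networks with adversarial state [15]. Our algorithm borrows timed random challenges from distance bounding [16] and private excitation from dynamic watermarking [17]. Its fast mode uses privately chosen spreading sequences [18] that are disclosed afterwards [19]. The loss of a factor at each noisy hop is in the spirit of [20]. To our knowledge, the speed limit and the jump are new.

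Section II describes the problem and Section III the algorithm. Section IV proves the bounds on the rate, Section V gives examples, and Section VI concludes.

## II. Definitions, Notations and Problem Description

### A. Definitions and notations

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph on $n\ge2$ agents, without self-loops.

**Definition 1 (Return number).** An *excursion* of a set $S$ is a directed walk of length at least $2$ whose endpoints lie in $S$ and whose interior vertices lie outside $S$. The return number $\rho$ is the maximum, over $\emptyset\ne S\subsetneq\mathcal V$, of the length of a shortest excursion of $S$.

**Definition 2 (Cycle number).** The cycle number $\kappa$ is the least integer such that the directed cycles of length at most $\kappa$ together form a strongly connected graph on $\mathcal V$.

A cycle that meets both $S$ and its complement contains an excursion of $S$. Hence $2\le\rho\le\kappa\le n$.

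We write $\mathrm{KL}$ for relative entropy, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Positive constants $c,C$ may change from line to line.

### B. Setup

Agent $i$ holds $u_i\in[0,1]$ and maintains an estimate $z_i(k)$ of $\bar u=\frac1n\sum_i u_i$. In each round $k=1,2,\dots$ it draws a private coin $\omega_i(k)$. The coins are independent and uniform on $[0,1]$, so each supplies as many independent random choices as needed. A link $j\to i$ delivers
$$y_{ij}(k)=s_{ij}(k)+\eta_{ij}(k),\qquad |s_{ij}(k)|\le1 .$$
The signal $s_{ij}(k)$ is a measurable function of $u_j$, the coins of $j$ through round $k$, and the receptions of $j$ before round $k$. Estimates may also use the receptions of round $k$.

**Assumption 1.** For some $\delta\ge1$ and $\Delta\in\{1,2,\dots,\infty\}$, we have $|\eta_{ij}(k)|\le\delta$, and $\eta(k)$ is a function of $\xi$ and of all coins through round $k-\Delta$. Here $\xi$ is a random element independent of the coins. The function may depend on the algorithm and on $u$.

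Let $\mathcal F_k$ be generated by $\xi$ and the coins through round $k$. Then
$$\text{the noise in rounds }k+1,\dots,k+\Delta\text{ is }\mathcal F_k\text{-measurable.}\tag{1}$$

**Definition 3 (Exponent).** An algorithm achieves exponent $\lambda$ if, for every $u$ and every noise satisfying Assumption 1,
$$\limsup_{k\to\infty}\frac1k\ln\max_i|z_i(k)-\bar u|\le-\lambda\quad\text{almost surely.}$$
Let $\lambda^*(\mathcal G,\delta,\Delta)$ be the supremum of the achievable exponents. It is taken over all algorithms, including those designed for the given graph and noise bound.

### C. Noise that reacts quickly

**Theorem 1.** *If $\delta\ge1$ and $\Delta<\rho$, no algorithm converges to $\bar u$ for every input and every noise satisfying Assumption 1, even in probability.*

*Proof.* Choose $S$ whose excursions all have length at least $\rho$, and put $O=\mathcal V\setminus S$. Form a system consisting of $S$, with inputs $0$, and two copies $O^0,O^1$ of $O$, with inputs $0$ and $1$ and independent coins. Both copies hear $S$ without noise. Each link from $O$ to $S$ delivers the sum of the signals of the two copies. All other links are noiseless.

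Regard either copy as real and the signals of the other as noise, with $\xi$ the coins of the other copy. This noise is bounded by $1$. An agent of $O$ with a link into $S$ is at distance at least $\rho-1\ge\Delta$ from $S$. Its signal in round $k$ therefore depends on the signals of $S$ only through round $k-\Delta$, and Assumption 1 holds. The estimates in $S$ thus have the same law for two inputs with different averages. ∎

**Remark 1.** Randomization is necessary even for $\Delta=\infty$. The signals of a deterministic algorithm can be computed in advance and cancelled. We also note that the summable mixing gains $\beta(k)<1$ of [1] do not in general give exact agreement. For two agents with weights $1/2$ and no noise, the numerators differ by at least $|u_1-u_2|\prod_k(1-\beta(k))$, while the denominators are equal and bounded. We use no result of [1].

## III. Distributed Average Consensus Under Bounded Noise

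In our algorithm each agent broadcasts one symbol from $\{-1,0,1\}$ per round and uses only the sum $y_i=\sum_jy_{ij}$. Agents that are not scheduled send $0$. Until Section III-C we assume the following.

**Assumption 2.** The agents have distinct labels and know the labelled graph. They also know an integer $M$ with $|\sum_j\eta_{ij}(k)|\le M-1$ for all $i$ and $k$.

### A. Echo trials

A *trial* is specified by labels $(a_0,\dots,a_p)$ with $2\le p\le\Delta$, and by an interior position whose agent holds a bit $\beta=\pm1$. It lasts $p$ rounds.

1. Agent $a_0$ broadcasts a fresh uniform sign $r$, the *challenge*.
2. Each of $a_1,\dots,a_{p-1}$ in turn broadcasts a random sign with mean $y/M$, where $y$ is the sum it has just received. The agent in the chosen position first multiplies its sign by $\beta$.
3. Agent $a_p$ draws in the same way a sign $r'$, the *response*, and stores it.

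Means outside $[-1,1]$ are clipped. The challenges and responses produced by an agent form its *record*.

By the Gilbert–Varshamov bound, for every $\ell$ there is a binary code with $2^\ell$ words, length $6\ell$ and relative distance above $1/4$. It corrects a fraction $1/8$ of errors. To *send a string along a walk*, the interior agent encodes it and uses $16M^{2p}$ trials for each code bit. Anyone who holds the records of $a_0$ and $a_p$ estimates each bit by the sign of $\sum rr'$ and then decodes.

### B. Three exchanges

An *exchange* delivers an $\ell$-bit string from every agent to every agent. Transmissions are scheduled one after another.

**Exchange A (for $\Delta\ge\rho$).** In a *posting*, every agent sends its current string along every walk of length at most $\rho$ of which it is an interior vertex. It then appends to its string its record of that posting, padded to the number of rounds the posting took. The agents perform $n-1$ postings. Let $X_i^t$ be the string of agent $i$ after posting $t$.

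Agent $v$ decodes backwards, starting from $X_v^{n-1}$. Suppose it knows $X_a^t$ for all $a$ in a set $T$. It then knows their strings $X_a^{t-1}$ and their records of posting $t$. So it can read $X_w^{t-1}$ for every $w$ on a walk of length at most $\rho$ from $T$ to $T$. By Definition 1 the set grows at each step until it equals $\mathcal V$. Thus $v$ obtains every $X_w^0$.

**Exchange B (for $\Delta\ge\kappa$).** Suppose $v$ and $w$ lie on a cycle of length at most $\kappa$. Agent $w$ sends its string along that cycle, traversed from $v$ to $v$, and $v$ reads it from its own record. By Definition 2, at most $n^2$ such transfers deliver all strings.

**Exchange C (for $\Delta\ge\max\{\rho,12hN\}$).** Here $N=2^h$ is the power of two in $[16M^2,32M^2)$. To move a string over one link, the sender encodes it and splits the code bits into groups of $12h$, the last possibly shorter. At the start of each group it draws a uniform row of the Sylvester–Hadamard matrix of order $N$. It sends each bit $\beta$ of the group as $\beta$ times that row.

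The row indices form a new string, of length at most $\ell/2+h$. The sender transmits this string in the same way, and repeats until at most $\sqrt\ell$ bits remain. These are padded to $\lceil\sqrt\ell\rceil$ bits and sent by Exchange A. The receiver decodes the stages in reverse order, correlating its stored receptions with the rows it has just learned. At most $n^2$ link transfers deliver all strings.

### C. Distributed synthesis

The complete algorithm depends only on $\Delta$. Epoch $m=1,2,\dots$ has two phases of $2^m$ rounds each.

*Discovery phase.* Put $q=\lceil m^{1/3}\rceil$. Agent $i$ takes the label $\lceil q\,\omega_i(1)\rceil$. Let $M_i$ be the ceiling of the largest $|y_i|$ it has seen so far. Its string is $\min\{M_i,q\}$, written with $q$ bits. The agents run Exchange A with these changes:

- They perform $q$ postings, with $q$ in place of $M$.
- They use all label sequences with $2\le p\le\min\{\Delta,q\}$.
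- Bits are not encoded, and each uses $16mq^{2q}$ trials.
- A sequence is accepted as a walk when the average of $rr'$ has modulus above $q^{-p}/2$.

From the result each agent reconstructs the labelled graph and sets $M=2+\max_iM_i$.

*Data phase.* The agents use the first of Exchanges C, B, A whose condition holds, with the largest $\ell$ that fits in the phase. They exchange $\ell$-bit approximations of their inputs, with error at most $2^{-\ell}$. Each agent then sets its estimate to the average of the values it decoded.

An agent idles during a phase if the schedule does not fit or its reconstruction is unusable.

## IV. Convergence Analysis

### A. Rates attained by the algorithm

**Lemma 1.** *Suppose the labels are distinct, $a_0$ and $a_p$ belong to agents, and the summed noise is at most $M-1$ in modulus. For a trial starting in round $k+1$,*
$$\mathbb E[rr'\mid\mathcal F_k]=\begin{cases}\beta M^{-p}&\text{if }(a_0,\dots,a_p)\text{ is a walk},\\0&\text{otherwise.}\end{cases}$$

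*Proof.* By (1), conditioning on $\mathcal F_k$ fixes the noise of the whole trial. No clipping occurs. The mean of each sign, given the previous one, is an affine function of it. The slope is $1/M$ if the link exists, and $0$ if the link or its sender does not. One slope is multiplied by $\beta$. So $\mathbb E[r'\mid r,\mathcal F_k]$ is affine in $r$, with the product of these slopes. Its constant term contributes nothing because $r$ has mean zero. ∎

**Lemma 2.** *Under Assumptions 1 and 2 and their stated conditions on $\Delta$, Exchanges A, B and C take at most $K\ell$ rounds for all large $\ell$, where respectively*
$$K=CM^{2\rho(n-1)},\qquad K=CM^{2\kappa},\qquad K=CM^2 .$$
*The constant $C$ depends only on $n$. For large $\ell$, each exchange fails with probability at most $\exp(-\ell^{1/3})$, conditionally on the past.*

*Proof.* By Lemma 1, the sum of $rr'$ over $R=16M^{2p}$ trials has conditional mean $\beta RM^{-p}$ and conditional variance at most $R$. By Chebyshev's inequality, each code bit is wrong with conditional probability at most $1/16$. By the Azuma–Hoeffding inequality, a string of at least $\ell$ bits is misread with probability at most $e^{-6\ell/128}$. A posting lasts at most $CM^{2\rho}$ rounds per bit, and multiplies the string length by at most such a factor. This proves the claims for A and B.

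In Exchange C a group lasts at most $\Delta$ rounds, so by (1) its noise is fixed before its row is drawn. Let $\eta\in\mathbb R^N$ be the noise affecting one bit. The rows are orthogonal, so
$$\mathbb E\langle\text{row},\eta\rangle^2=|\eta|^2\le NM^2.$$
The bit is therefore wrong with probability at most $M^2/N\le1/16$. Apply the Azuma–Hoeffding inequality to the error counts of the groups. A stage carrying $\ell'>\sqrt\ell$ bits fails with probability at most $e^{-\ell'/(256h)}$. There are $O(\ln\ell)$ stages, which last $12N\ell+o(\ell)$ rounds in total. The final use of Exchange A lasts $o(\ell)$ rounds and fails with probability at most $Ce^{-c\sqrt\ell}$. ∎

**Theorem 2.** *Let Assumption 1 hold with $\Delta\ge\rho$. The algorithm of Section III-C converges almost surely to $\bar u$. With $c,C$ depending only on $n$, it achieves the exponent*

- *(a) $c\,\delta^{-2\rho(n-1)}$ in all cases;*
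- *(b) $c\,\delta^{-2\kappa}$ if $\Delta\ge\kappa$;*
- *(c) $c\,\delta^{-2}$ if $\Delta\ge C\delta^2\ln(2\delta)$, and in particular if $\Delta=\infty$.*

*Proof.* A discovery posting takes at most $F=16mq^{3q+4}$ rounds per bit. The phase therefore needs at most $q(1+F)^q=2^{o(m)}$ rounds, and it fits for large $m$.

Almost surely, the labels are distinct for all large $m$. Suppose they are distinct and $q\ge1+n\delta$. By Lemma 1 and the Azuma–Hoeffding inequality, each average of $rr'$ deviates from its mean by $q^{-p}/2$ or more with probability at most $2e^{-2m}$. There are at most $2^m$ such averages. By the Borel–Cantelli lemma, all walk tests and bit decisions are eventually correct.

Since $q\ge n$, backward decoding then gives every agent all strings $X_a^1$, and so all records of the first posting. These reveal every walk of length $2$, and hence every link.

Each $M_i$ is a nondecreasing integer sequence bounded by $\lceil n(1+\delta)\rceil$, so it is eventually constant. All agents thus eventually hold the correct graph and the same fixed $M\le4n\delta$. From then on at most one agent transmits at a time, so the summed noise at $i$ is at most $|y_i|+1\le M-1$ in modulus.

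For each data phase that starts with the correct graph and a common $M\le4n\delta$, consider the run in which the summed noise is clipped at $M-1$. Clipping preserves (1), so Lemma 2 applies, and almost surely only finitely many of these runs fail. Eventually they coincide with the actual runs.

Hence, for all large $m$, the error after epoch $m$ is at most $2^{-\ell}$ with $\ell\ge2^m/K-1$. This estimate is kept until the next epoch ends, before round $2^{m+3}$. The exponent is therefore at least $(\ln2)/(8K)$. Finally, $M\le4n\delta$ gives $12hN\le C\delta^2\ln(2\delta)$, and (a)–(c) follow from Lemma 2. ∎

### B. A limit that holds for every delay

**Lemma 3.** *Let $u_w$ be uniform on $[0,1]$ and let all other inputs be zero. Let $S$ be a nonempty set with $w\notin S$. Suppose there are a noise satisfying Assumption 1 and a reference law for the history of $S$, not depending on $u_w$, with the following property. For infinitely many $k$, the law of that history through round $k$, given $u_w$, has mean relative entropy at most $Rk$ from the reference law. Then the algorithm achieves no exponent above $R$.*

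*Proof.* Suppose it achieves an exponent above $\lambda>0$, and take $v\in S$. The event $A_k=\{|nz_v(k)-u_w|\le ne^{-\lambda k}\}$ has probability tending to $1$. Under the reference law $u_w$ is independent of $z_v(k)$, so $A_k$ has probability at most $2ne^{-\lambda k}$. Data processing gives $Rk\ge\mathbb P(A_k)(\lambda k-\ln 2n)-\ln2$ for infinitely many $k$. Hence $\lambda\le R$. ∎

**Theorem 3.** *For all $\delta\ge1$ and all $\Delta$, we have $\lambda^*\le Cn\delta^{-2}$ with $C$ absolute. Independent zero-mean noise bounded by $\delta$ already enforces this bound.*

*Proof.* Use independent noise with density $f_\delta(x)\propto(1-x^2/\delta^2)_+^2$. For $|s|\le1$, put $f=f_\delta(\cdot-s)$ and $g=f_{\delta+2}$. Then $|\sqrt f-\sqrt g|\le C\delta^{-3/2}$ everywhere, and $\sqrt g\ge c\delta^{-3/2}$ on the support of $f$. Hence $f\le Cg$, and
$$\mathrm{KL}(f\|g)\le\int\frac{(f-g)^2}{g}\le C\int(\sqrt f-\sqrt g)^2\le C\delta^{-2}.$$
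Apply the chain rule and Lemma 3 to a single agent, with receptions that are independent with density $g$ as the reference. ∎

### C. The limit below the quadratic delay

**Theorem 4.** *For every $\mathcal G$ and $\theta\in(0,2)$ there are $C$ and $\delta_0$ such that, for all $\delta\ge\delta_0$ and $1\le\Delta\le\delta^{2-\theta}$,*
$$\lambda^*(\mathcal G,\delta,\Delta)\le C\left(\frac{\ln\delta}{\delta}\right)^{2\rho}.$$

The noise in the proof does two things. On the links entering a set $S$, it cancels the *law* of the incoming signals, so that only their response to recent signals of $S$ survives. On the links leading away from $S$, it is strongest in the directions in which the receiving side expects the signal to lie. A relay then gains nothing by integrating over many rounds.

**Groups.** Choose $S$ whose excursions all have length at least $\rho$. Let $B_r$ be the set of agents at distance $r$ from $S$, for $0\le r\le\rho-2$, and let $B_{\rho-1}$ contain the rest. Put $U_r=B_r\cup\dots\cup B_{\rho-1}$. Links inside a group get no noise, so each group acts as one agent. Every other link is of one of three kinds:

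- *forward*, from $B_{r-1}$ to $B_r$;
- *backward*, from $B_r$ to $B_{r'}$ with $1\le r'<r$;
- *return*, from $B_{\rho-1}$ to $B_0=S$.

Take the inputs as in Lemma 3. The *history* $H_r(t)$ consists of the inputs of $U_r$, its receptions through round $t$, and its coins through round $t+1$. It determines the signals of $U_r$ through round $t+1$.

**Scaling.** Divide all signals and noise by $\delta/\ln\delta$. Signals are now bounded by $\varepsilon=\ln\delta/\delta$, and the noise must be bounded by $\ln\delta$. Cut time into blocks of $\Delta$ rounds. *Window $j$* consists of blocks $j-1$ and $j$, and $H_r^j$ is the history at the end of block $j$.

A window contains at most $W=2\Delta|\mathcal E|$ signal entries. Their Euclidean norm is at most
$$\tau=\varepsilon\sqrt W\le\delta^{-\theta/3}$$
for large $\delta$. Fix $D=\lceil3\rho/\theta\rceil$, so that $\tau^D\le\varepsilon^\rho$. Constants below depend only on $\mathcal G$, $\theta$ and the order of the moment taken. A quantity is *negligible* if it is $O(\delta^{-a})$ for every $a$, uniformly in the algorithm, $\Delta$ and $j$.

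We use the Gaussian likelihood ratio and its Hermite expansion,
$$\Lambda(b,y)=e^{\langle b,y\rangle-|b|^2/2}=\sum_\alpha\frac{b^\alpha\,\mathrm{He}_\alpha(y)}{\alpha!}.$$
For standard Gaussian $y$, the $\mathrm{He}_\alpha(y)$ are orthogonal with squared norms $\alpha!$. For fixed $|b|\le1$,
$$\|\Lambda(b,y)-1\|_p\le C_p|b|.\tag{2}$$
The expansion identifies $\Lambda(b,\cdot)\in L^2$ isometrically with $\bigoplus_l b^{\otimes l}/\sqrt{l!}$. So its $D$-th derivative in $b$ is bounded on the unit ball, by a constant independent of the dimension.

**The noise.** Postponing an algorithm does not change its exponent. We may therefore assume that it is silent in the first two blocks. In block $j$ the *nominal* noise is

- standard Gaussian on the backward links;
- centered Gaussian with covariance $C_{r,j}$ on the forward links into $B_r$;
- $g_j+x_j$ on the return links, where $g_j$ is standard Gaussian.

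The Gaussian vectors are drawn independently, given their covariances. For $j\le2$ take $C_{r,j}=I$ and $x_j=0$. For $j\ge3$ we now define $C_{r,j}$ as a function of $H_r^{j-2}$, and the law of $x_j$ as a function of $H_1^{j-2}$ and $g_{j-1}$. This respects the delay in Assumption 1.

Let $\mathcal A_j$ consist of all histories and noise components through block $j-2$, together with $x_{j-1}$ and $g_j$. Let $b$ be the vector of return signals in window $j$. Up to the $\mathcal A_j$-measurable shift $(x_{j-1},g_j)$, the return links deliver
$$Y=b+(g_{j-1},x_j).$$

We need auxiliary laws, in all of which $\mathcal A_j$ has its true law. Under $Q_j$, no signal passes between groups during window $j$. The vector $Y$ is a fresh standard Gaussian, and the forward and backward links deliver only their nominal noise. The law $Q_j^r$ restores the signals on the forward and backward links that have both ends in $U_r$.

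With $s$ the vector of forward signals into $B_r$ in block $j$, set
$$C_{r,j}=I+\varepsilon^{-2}\,\mathbb E_{Q_j}\big[ss^\top\mid H_r^{j-2}\big].\tag{3}$$
Under $Q_j$, the signals of $B_{r-1}$ involve no forward covariance other than that of the links into $B_{r-1}$. So (3) is a definition by induction on $r$. The diagonal entries of $C_{r,j}$ are at most $2$.

Let $\mu$ be the law of $b$ under $Q_j^1$, given $H_1^{j-2}$. Let $\mu'$ be its image when the entries of block $j$ are set to zero, and let $e$ be the unit mass at the origin. Define
$$\nu=e+(\mu'-\mu)*\sum_{l=0}^{D-1}(e-\mu)^{*l},\qquad\psi(y)=\int\Lambda(\zeta,y)\,\nu(d\zeta).$$
The signed measure $\nu$ has mass $1$ and total variation at most $2^{D+1}$. It is supported on vectors with entries at most $D\varepsilon$ in modulus. By (2), $\|\psi-1\|_p\le C\tau$.

The projection of $\mu'-\mu$ onto block $j-1$ vanishes. Hence $\psi(y',y'')$ has Gaussian mean $1$ in $y''$, for every value $y'$ of the first block. Summing the geometric series gives
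$$\nu*\mu=\mu'-(\mu'-\mu)*(e-\mu)^{*D}.$$
The last term acts on $\Lambda$ by $D$-fold differences with steps of norm at most $\tau$. Therefore, for standard Gaussian $Y$,
$$\Big\|\int\Lambda(\cdot,Y)\,d(\nu*\mu)-Z_0\Big\|_2\le C\tau^D\le C\varepsilon^\rho,\qquad Z_0:=\int\Lambda(\cdot,Y)\,d\mu'.\tag{4}$$
Note that $Z_0$ is a probability density that depends on $Y$ only through block $j-1$.

The *actual* noise is obtained as follows. Each Gaussian vector, including $g_j$, is conditioned to lie in the box where all entries are at most $\frac12\ln\delta$ in modulus. The vector $x_j$ is drawn in the same box, with density proportional to $\max\{\psi(g_{j-1},x),\frac12\}$ times the standard Gaussian density. This noise satisfies Assumption 1. Let $P$ be the resulting law.

**Lemma 4.** *Given $\mathcal A_j$, the laws $P$ and $Q_j^r$ of window $j$ have densities with respect to $Q_j$ that are $1+O(\tau)$ in every $L^p$. Up to an error that is negligible in every $L^p$,*
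$$\frac{dP}{dQ_j}=\frac{dQ_j^0}{dQ_j}\int\Lambda(b+\zeta,Y)\,\nu(d\zeta).\tag{5}$$
*Consequently, let $X\ge0$ be determined by the histories through block $j$ and bounded by a fixed power of $\delta$. Then its expectations under these laws agree up to a constant factor and a negligible additive term.*

*Proof.* Given $\mathcal A_j$, the noise that remains in the window is independent of the new coins. Each signal depends only on earlier receptions, so the map from noise to receptions preserves Lebesgue measure. Each density is therefore a product, over ordered pairs of groups, of ratios of a noise density at $y-s$ to a Gaussian density at $y$.

Without the boxes and the maximum with $\frac12$, a forward or backward factor is a ratio $\Lambda$ with a shift of norm at most $\tau$, since all covariances dominate $I$. The return factor is
$$\Lambda(b,Y)\,\psi(Y-b)=\int\Lambda(b+\zeta,Y)\,\nu(d\zeta).$$
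Under $Q_j$ the groups are independent given $\mathcal A_j$. In each factor the signal is thus independent of the reception, and (2) applies.

The complements of the boxes and the event $\{\psi<\frac12\}$ have negligible Gaussian probability. The normalizer for $x_j$ is at least $\frac14$. It differs from $1$ negligibly in every $L^p$, because $\psi(y',\cdot)$ has mean $1$. So the modifications change each noise density, relative to its Gaussian, negligibly in every $L^p$. By (2) and Hölder's inequality, this remains true after a shift of norm at most $\tau$. Hölder's inequality now gives the first two claims.

Finally, each density lies in $[\frac12,\frac32]$ outside an event that is negligible under all these laws. This gives the last claim. ∎

**Attenuation along the forward links.** Fix $j$, write $Q^r=Q_j^r$, and number the rounds of the window $t=1,\dots,2\Delta$. In each block, multiply the forward receptions and signals into $B_r$ by the inverse of the lower triangular Cholesky factor of their covariance, with coordinates ordered by time. Call the results $\tilde y_r$ and $\tilde s_r$. This change is causal, makes the nominal noise standard Gaussian, and keeps $|\tilde s_r|\le\tau$. By (3), on block $i\in\{j-1,j\}$,
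$$\mathbb E_{Q_i}\big[\tilde s_r\tilde s_r^\top\mid H_r^{i-2}\big]\preceq\varepsilon^2I.\tag{6}$$
(If $i=2$, the signals vanish and the block can be ignored below.)

Let $f$ be a bounded function of $H_{\rho-1}^j$, and let $w$ be standard Gaussian. For $1\le r\le\rho-1$ define
$$F_{r,t}(w)=\mathbb E_{Q^r}[f\mid H_r(t-1),\,\tilde y_r(t)=w]-\mathbb E_{Q^r}[f\mid H_r(t-1)],$$
$$v_{r,t}^2=\mathbb E_wF_{r,t}(w)^2,\qquad d_{r,t}[f]=\mathbb E_wF_{r,t}\big(w+\tilde s_r(t)\big).$$
Under $Q^r$, the set $U_r$ receives no outside signal, and its noise covariances are functions of its own history. So $F_{r,t}$ is a fixed function of $H_r(t-1)$ and $w$, and it can be evaluated under any of our laws.

Passing from $Q^r$ to $Q^{r-1}$ changes the step of $U_r$ in round $t$ only by shifting $\tilde y_r(t)$ by $\tilde s_r(t)$. Hence, for $r\ge2$, the function $m_t=\mathbb E_{Q^r}[f\mid H_r(t)]$ satisfies
$$\mathbb E_{Q^{r-1}}\big[m_t-m_{t-1}\mid H_{r-1}(t-1),\,\tilde y_{r-1}(t)\big]=d_{r,t}[f].\tag{7}$$
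Let $\mathcal S$ consist of $\mathcal A_j$ and the history of $S$ through block $j$. Under $Q^0$, the set $S$ receives no signal during the window. So (7) also holds for $r=1$, with the conditioning replaced by $(\mathcal S,H_1(t-1))$.

**Lemma 5.** *If $|f|\le1$, then for every family of disjoint intervals $I$ of the window and every $1\le r\le\rho-1$,*
$$\sum_I\mathbb E_P\Big(\sum_{t\in I}d_{r,t}[f]\Big)^2\le C\varepsilon^{2(\rho-r)}.$$

*Proof.* We have $d_{r,t}=\mathbb E_w[F_{r,t}(w)(\Lambda(\tilde s_r(t),w)-1)]$. Put $\gamma_t=\mathbb E_w[F_{r,t}(w)w]$, so that $|\gamma_t|\le v_{r,t}$. By the Cauchy–Schwarz inequality and the bound $e^x-1-x\le x^2$ on $[0,1]$,
$$\big|d_{r,t}-\langle\gamma_t,\tilde s_r(t)\rangle\big|\le v_{r,t}\,|\tilde s_r(t)|^2 .$$

Split each interval at the block boundary, and let $I$ lie in block $i$. Under $Q_i$, given $H_r^{i-2}$, the later history of $U_r$ is independent of the signals of $B_{r-1}$. That history determines $\gamma_t$ and $v_{r,t}$. So (6) gives
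$$\mathbb E_{Q_i}\Big(\sum_{t\in I}\langle\gamma_t,\tilde s_r(t)\rangle\Big)^2\le\varepsilon^2\,\mathbb E_{Q_i}\sum_{t\in I}v_{r,t}^2 .$$
The square of the summed remainders is at most $\tau^2\sum_{t\in I}v_{r,t}^2|\tilde s_r(t)|^2$, and (6) bounds its mean in the same way, up to a constant. Sum over $I$ and use Lemma 4 in windows $i$ and $j$. This yields
$$\sum_I\mathbb E_P\Big(\sum_{t\in I}d_{r,t}\Big)^2\le C\varepsilon^2\,\mathbb E_{Q^r}\sum_tv_{r,t}^2+\text{negligible}.\tag{8}$$

In $L^2(Q^r)$, the variable $F_{r,t}(\tilde y_r(t))$ is the projection of $f$ onto the functions of $(H_r(t-1),\tilde y_r(t))$ that have mean zero given $H_r(t-1)$. These subspaces are mutually orthogonal. Hence $\mathbb E_{Q^r}\sum_tv_{r,t}^2\le1$, and (8) proves the case $r=\rho-1$.

For $r<\rho-1$, use (7) at level $r+1$ to write
$$f=m_0+\sum_td_{r+1,t}+\sum_t(m_t-m_{t-1}-d_{r+1,t}).$$
The first and last terms are orthogonal to all of these subspaces. By Bessel's inequality,
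$$\mathbb E_{Q^r}\sum_tv_{r,t}^2\le\mathbb E_{Q^r}\Big(\sum_td_{r+1,t}\Big)^2 .$$
Lemma 4, (8) and downward induction on $r$ finish the proof. ∎

*Proof of Theorem 4.* Let $Z$ be the density of the history of $S$ in window $j$ under $P$, given $\mathcal A_j$, with respect to $Q_j$. That history has the same law under $Q_j$, $Q^0$ and $Q^1$. By (4) and (5),
$$Z=Z_0+\int T(\zeta)\,\nu(d\zeta)+O(\varepsilon^\rho)\quad\text{in }L^2(Q_j),\tag{9}$$
where
$$T(\zeta)=\mathbb E_{Q^0}[\Lambda(b+\zeta,Y)\mid\mathcal S]-\mathbb E_{Q^1}[\Lambda(b+\zeta,Y)\mid\mathcal S].$$
Draw $\zeta$ from the normalized measure $|\nu|$, independently of the window given $\mathcal A_j$, and add it to the conditioning. By Jensen's inequality it suffices to bound $\|T\|_2$. Norms now include the average over $\mathcal A_j$ and $\zeta$. Write $d_t=d_{1,t}$, and let $\Lambda_t$ be the factor of $\Lambda(b+\zeta,Y)$ that comes from rounds $1,\dots,t$.

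*Step 1: a weighted form of Lemma 5.* We claim that for every fixed $f$ with $|f|\le1$ and every $t_0$,
$$\Big\|\sum_{t<t_0}\Lambda_t\,d_t[f]\Big\|_{L^2(Q^0)}\le C\varepsilon^{\rho-1}.\tag{10}$$
We use the dyadic decomposition of Rademacher and Menshov. The binary expansion of $t$ splits $\{1,\dots,t\}$ into dyadic intervals $J$. Then $\Lambda_t-1$ is the sum of the increments $\Lambda(J)$ of the sequence $(\Lambda_t)$ over these intervals. The values $t<t_0$ that use a given $J$ form an interval $I_J$. For $J$ of a fixed length, the $I_J$ are disjoint. The contribution of one length is at most
$$\Big(\sum_J\Lambda(J)^2\Big)^{1/2}\Big(\sum_J\Big(\sum_{t\in I_J}d_t[f]\Big)^2\Big)^{1/2}.$$

Under $Q_j$, given $b$ and $\zeta$, the sequence $\Lambda_t$ is a martingale. Burkholder's inequality bounds the $L^p$ norm of the first factor by $C_p\|\Lambda_{2\Delta}-1\|_p\le C\tau$, for $1<p<\infty$. By Lemma 4 and Hölder's inequality, the same bound holds under $Q^0$.

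The second factor is at most $4\Delta$, so the event that the first exceeds $\sqrt\tau$ contributes negligibly. The second factor also has $L^2(Q^0)$ norm at most $C\varepsilon^{\rho-1}$, by Lemmas 4 and 5. There are $O(\ln\delta)$ lengths, and $\sqrt\tau\ln\delta\to0$. The remaining term $\sum_{t<t_0}d_t[f]$ is bounded by the same two lemmas. This proves (10).

*Step 2: the size of the echo.* Freeze $Y$ and $\zeta$, and sum (7) with $r=1$:
$$T=\mathbb E_{Q^0}\Big[\sum_td_t[\Lambda(b+\zeta,Y)]\,\Big|\,\mathcal S\Big].$$
The history $H_1(t-1)$ determines $b$ through round $t$, so $\Lambda_t$ factors out of $d_t$. Expand the remaining factor in Hermite polynomials. For fixed $Y$ the series converges absolutely and uniformly in $b$, and $d_t[1]=0$. With $t(\alpha)$ the first round in the support of $\alpha$, we obtain
$$T=\sum_{\alpha\ne0}\frac{\mathrm{He}_\alpha(Y)}{\alpha!}R_\alpha,\qquad R_\alpha=\mathbb E_{Q^0}\Big[\sum_{t<t(\alpha)}\Lambda_t\,d_t[(b+\zeta)^\alpha]\,\Big|\,\mathcal S\Big].$$

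Each monomial in $b/\varepsilon$ is a fixed function of $H_{\rho-1}^j$ bounded by $1$. The entries of $\zeta$ are at most $D\varepsilon$ in modulus. The binomial formula and (10) therefore give
$$\|R_\alpha\|_2\le C\varepsilon^{\rho-1}\big((D+1)\varepsilon\big)^{\deg\alpha}.$$

By causality, $R_\alpha$ does not depend on $Y$ in round $t(\alpha)$ or later. Take distinct $\alpha,\alpha'$ of the same degree, and let $t^*$ be the last round in which they differ. They have the same positive total degree in the rounds up to $t^*$, so $t(\alpha),t(\alpha')\le t^*$. Integrating over $Y(t^*)$ shows that their terms are orthogonal. Since $\sum_{\deg\alpha=l}1/\alpha!\le W^l/l!$,
$$\|T\|_2\le C\varepsilon^{\rho-1}\sum_{l\ge1}\frac{((D+1)\tau)^l}{\sqrt{l!}}\le C\tau\varepsilon^{\rho-1}.$$
By (9), $\|Z-Z_0\|_2^2\le C\Delta\varepsilon^{2\rho}$.

*Step 3: information per block.* The variables $Z$, $Z_0$ and $1/Z_0$ have bounded moments, the last by Jensen's inequality. The event $\{Z_0<\frac12\}$ is negligible. Thus
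$$\mathbb E\,\mathrm{KL}(Z\|Z_0)\le\mathbb E_{Q_j}\frac{(Z-Z_0)^2}{Z_0}\le C\Delta\varepsilon^{2\rho}.\tag{11}$$

Under the density $Z_0$, the part of $Y$ in block $j$ is standard Gaussian and independent of all coins of $S$ and of block $j-1$. Take as reference law for block $j$ of $S$ fresh coins, together with an independent copy of $g_j$ plus a standard Gaussian vector on the return links. This law does not depend on $u_w$.

The vector $g_j$ is independent of $u_w$, of the rest of $\mathcal A_j$, and of the histories through block $j-1$. By the chain rule, convexity and data processing, (11) bounds the mean relative entropy of block $j$ of $S$ from this reference, given $u_w$ and the earlier history of $S$. In the two silent blocks we take the true law as the reference.

Summing over the blocks gives at most $C\varepsilon^{2\rho}k$ whenever $k$ is a multiple of $\Delta$. Lemma 3 gives $\lambda^*\le C\varepsilon^{2\rho}$. ∎

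**Corollary 4.1.** *Let $\mathcal G$ satisfy $\rho=\kappa$, and let $\Delta=\rho+\lfloor\delta^a\rfloor$ with $a\ge0$ fixed. Then*
$$\lim_{\delta\to\infty}\frac{\ln\lambda^*}{\ln\delta}=\begin{cases}-2\rho&\text{if }a<2,\\-2&\text{if }a>2.\end{cases}$$

*Proof.* For $a<2$ combine Theorems 2(b) and 4. For $a>2$ combine Theorems 2(c) and 3. ∎

**Remark 2.** The jump occurs on every strongly connected graph. By Theorems 2(c) and 4, its size is at least $\delta^{2\rho-2-o(1)}$, and $\rho\ge2$. Its location has a simple meaning. About $\delta^2$ rounds are needed to push one bit through the noise, and noise that reacts much sooner can erase the law of the signal before the bit arrives.

## V. Examples

The table lists $\lambda^*$ for a fixed graph as $\delta\to\infty$. In each row, exact consensus is impossible when $\Delta<\rho$.

| Graph | $\rho=\kappa$ | $\rho\le\Delta\le\delta^{2-\theta}$ | $\Delta\ge C\delta^2\ln(2\delta)$ |
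|---|---|---|---|
| Connected and bidirectional | $2$ | $\delta^{-4+o(1)}$ | $\Theta(\delta^{-2})$ |
| Directed $m\times m$ torus, $m\ge2$ | $m$ | $\delta^{-2m+o(1)}$ | $\Theta(\delta^{-2})$ |
| Directed ring on $n$ agents | $n$ | $\delta^{-2n+o(1)}$ | $\Theta(\delta^{-2})$ |

Each of these graphs is connected by its shortest cycles, so $\kappa$ equals its girth. Taking $S$ to be one agent shows that $\rho$ is at least the girth. Hence $\rho=\kappa$.

The two parameters can differ. Take bidirectional paths $a_0,\dots,a_{2L}$ and $b_0,\dots,b_{2L}$, and add the links $a_0\to b_L\to a_{2L}$ and $b_0\to a_L\to b_{2L}$. Every nonempty proper set has an excursion of length $2$, so $\rho=2$. Every cycle that meets both paths has length above $L$, so $\kappa>L$. Geometric convergence is still possible with $\Delta=2$, although no short cycle joins the two halves.

## VI. Conclusion

On a fixed strongly connected graph, randomized agents can reach the exact average under bounded noise at least as strong as their signals precisely when the noise lags by at least $\rho$ rounds. The best exponent stays at most $\delta^{-2\rho+o(1)}$ for all delays up to $\delta^{2-\theta}$, and it has order $\delta^{-2}$ for delays beyond $C\delta^2\ln(2\delta)$. One algorithm, designed without knowledge of the network, attains the second rate on every such graph and the first whenever $\rho=\kappa$.

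We have not determined the exact power of $\delta$ in the slow regime when $\rho<\kappa$, or the behavior inside the transition at $\Delta=\delta^{2+o(1)}$. Our guarantees are asymptotic in time. The algorithm uses growing memory, and we have not optimized its start-up time or its decoding cost.
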